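\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\id{\mathrm{id}}
\def\err{\mathrm{err}}

\begin{document}
\title{The Optimal Exponent for Reconstructing Random Geometric Graphs, via a Perturbation Bound for Classical Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A basic task in network localization is to recover a set of points knowing only which pairs are within distance $r$. For $n$ points drawn uniformly from a convex domain in $\R^d$, several methods have been analyzed, but the best achievable accuracy has remained unknown. We show that it is $1/(nr^{d-1})$, up to logarithmic factors, whenever $d\ge2$, $r$ is small, and the average degree is at least a positive power of $n$. This accuracy is attained in polynomial time. In a square of area $n$ with connection radius $n^\alpha$, the error is $n^{-\alpha}$ up to logarithmic factors, whereas the previous bound was $n^{1/2-4\alpha/3}+\sqrt{\log n}$. The proof rests on a perturbation bound for classical scaling in which only averages of the errors appear.
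\end{abstract}

\section{Introduction}

Localization from connectivity is the task of positioning the vertices of a graph when the only information is that adjacent vertices are within some distance $r$ and the others are not. It arose in the study of sensor networks \cite{SRZF}. Its standard benchmark is the random geometric graph, whose vertices are $n$ independent uniform points in a domain of $\R^d$.

The usual approach applies classical scaling to graph distances, and is analyzed in \cite{OMK,ACPV}. The sharpest results are customarily stated for a square of area $n$ and a connection radius $n^\alpha$, with $0<\alpha<1/2$. D\'iaz, McDiarmid and Mitsche \cite{DMM} locate every vertex to within about $n^\alpha$ when $\alpha>3/14$. Dani, D\'iaz, Hayes and Moore \cite{DDHM} combine graph distances with counts of common neighbors to obtain the error
\begin{equation}\label{previous}
O\big(n^{1/2-4\alpha/3}+\sqrt{\log n}\big),
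\end{equation}
with analogues in higher dimension. To our knowledge this is the best available bound, and the optimal accuracy has been left open. Note that \eqref{previous} never falls below the typical spacing between points. That barrier has been crossed in other settings: see \cite{HJM} for noisy observations on a manifold, and \cite[Prop 2.7]{GM} for an error of order $(\log n)^2/n$ in a dense graph model.

Our main contribution is to determine the optimal accuracy up to logarithmic factors (Theorem~\ref{thm:main} and Proposition~\ref{prp:lower}). In the normalization above it is $n^{-\alpha}$, for every $\alpha\in(0,1/2)$. This is the distance over which a single vertex can be moved without changing the graph. Thus all the points can be located nearly as well as one of them could be if the others were known.

The main difficulty is to keep local errors from accumulating across the domain. For this we build on the procrustes bound of Arias-Castro, Javanmard and Pelletier \cite{AJP}. Their idea is to compare two configurations by regressing one on the other and taking the orthogonal polar factor of the regression matrix. Our second contribution (Theorem~\ref{thm:scaling}) uses this idea to show that, given a rough pilot configuration, the error of classical scaling can be made to depend only on weighted averages of the errors in the dissimilarities. In our application these averages are much smaller than the individual errors.

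Section~\ref{sec:scaling} presents the perturbation bound. Section~\ref{sec:charts} constructs accurate local charts at every scale, and Section~\ref{sec:app} assembles them. Optimality and limitations are discussed in Section~\ref{sec:disc}. All proofs are in Section~\ref{sec:proofs}.

\section{A perturbation bound for classical scaling with a pilot}\label{sec:scaling}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $W^\ddag$ for the pseudo-inverse of $W$, and $H$ for the centering matrix. Point sets are stored as the rows of a matrix. The \emph{half-width} of a point set is its least standard deviation over all directions. For a centered $W\in\R^{m\times d}$ of rank $d$, it equals $1/(\sqrt m\,\|W^\ddag\|)$.

The bound of \cite[Thm 1]{AJP} states, in the operator norm, that if $W$ has full column rank and $\|W^\ddag\|^2\|ZZ^\top-WW^\top\|\le1/2$, then
\begin{equation}\label{AJP}
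\|Z-WQ\|\le(1+\sqrt2)\,\|W^\ddag\|\,\|ZZ^\top-WW^\top\|
\end{equation}
for an orthogonal $Q$. The proof takes $Q$ to be the polar factor of $A=W^\ddag Z$.

Now let $Z$ be the unknown configuration and $W$ a known approximation, the pilot. Trilateration \cite{dST} with exact distances, but with the wrong landmarks $W$, returns $ZA^\top$. So the pilot's errors cause only a linear distortion. Regressing this output on $W$ gives $AA^\top$, which is what we need to reduce the distortion to its polar factor. This leads to Algorithm~\ref{alg:scaling}, which is a Nystr\"om approximation \cite{Platt,HMT} with a test matrix built from the pilot.

\begin{algorithm}[!ht]
\caption{Classical scaling with a pilot}\label{alg:scaling}
\begin{algorithmic}
\STATE {\bf Input:} dissimilarities $\Lambda\in\R^{m\times m}$, centered pilot $W\in\R^{m\times d}$
\STATE {\bf 1:} compute $Y=-\frac12H\Lambda(W^\ddag)^\top$
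\STATE {\bf 2:} let $\Gamma$ be the symmetric part of $W^\ddag Y$
\STATE {\bf Return:} the rows $\hat z_1,\dots,\hat z_m$ of $Y\Gamma^{-1/2}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:scaling}
Let $z_1,\dots,z_m$ and $w_1,\dots,w_m$ be centered point sets, the second with half-width $\omega>0$. Suppose that $\|z_i\|\le\rho$ and $\|w_i-z_i\|\le\omega/4$ for all $i$. Set
\[
E_i=\big(\Lambda_{ij}-\|z_i-z_j\|^2\big)_{j=1}^m,\qquad \eps=\max_i\|W^\ddag E_i\|.
\]
If $\eps\le\omega/4$, there is an orthogonal $Q$ such that $\max_i\|\hat z_i-Qz_i\|\le(2+5\rho/\omega)\,\eps$.
\end{thm}

\begin{rem}
The error of the pilot does not appear in the conclusion, and each row of errors enters through only $d$ linear combinations. The matrix $\Lambda$ need not be symmetric.
\end{rem}

\section{Accuracy bounds for local charts}\label{sec:charts}

In this section the connection radius is $1$ and the vertices form a Poisson process on all of $\R^d$, $d\ge2$. They carry independent random marks, used to break ties and to split the process into independent \emph{batches}. A \emph{location} is any point of $\R^d$. It is presented to an algorithm only through the list of vertices within distance $1$ of it. We set $L=\log n$, take $n$ large, and say that an event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\Omega(L^2)}$. Rigid motions include reflections.

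\begin{Def}
A \emph{chart with error $\sigma$} is a map $F$ from a set $U\subset\R^d$ to $\R^d$ that is within $\sigma$ of some rigid motion everywhere on $U$. It has \emph{root} $p$ and \emph{radius} $\ell$ if $B(p,\ell)\subset U\subset B(p,2\ell)$.
\end{Def}

\begin{Def}
An \emph{$(M,\ell,\sigma)$-rule} is an algorithm that takes the marked graph of a process of intensity $M$ and two locations $p,x$, and either returns a vector $F_p(x)$ or abstains. It uses only the vertices within $C_*\ell$ hops of $p$, where $C_*$ is a large constant depending on $d$. For each fixed $p$, w.o.p.\ $F_p$ is a chart with root $p$, radius $\ell$ and error $\sigma$.
\end{Def}

\begin{prp}\label{prp:local}
If $L^{d+10}\le M\le n$, there is an $(M,1,L^4/M)$-rule.
\end{prp}

The construction starts from counts of common neighbors, as in \cite{DDHM}, and halves the error repeatedly. Each round makes the error field smooth, by comparing predicted and observed adjacencies, and then removes the smooth part.

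\begin{prp}\label{prp:grow}
Suppose there is an $(M,\ell,\sigma)$-rule with $M\le n$, $\ell\ge1$ and $1/M\le\sigma\le L^{-10}$. If $8\le\kappa\le(\ell/\sigma)^{1/(20d)}$ and $\kappa\ell\le n$, there is a $(4M,\kappa\ell,L^2\sigma)$-rule.
\end{prp}

Here long distances are measured by adding up short ones along nearly straight routes. A route has about $\kappa$ steps, so one expects an error of order $\sqrt\kappa\,\sigma$. However, the routes leaving a given point spread out, and their average error is much smaller. Theorem~\ref{thm:scaling} converts this cancellation into accuracy of the positions.

\section{Application to random geometric graphs}\label{sec:app}

Let $\Omega\subset\R^d$ be a convex body of unit volume. Draw $x_1,\dots,x_n$ independently and uniformly from $\Omega$, and join $i$ and $j$ when $\|x_i-x_j\|\le r$. The average degree is of order $N=nr^d$. We measure the error of an estimate by
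\[
\err=\min_{T\text{ rigid}}\ \max_i\|\hat x_i-T(x_i)\|.
\]
Algorithm~\ref{alg:main} is given the graph, $r$, and an upper bound on the diameter of $\Omega$. It works in units in which the connection radius is $1$. Stitching local charts is a standard device \cite{SR}. Ours shrink geometrically toward the boundary, so that only $O(\log n)$ of them separate any vertex from the central one.

\begin{algorithm}[!ht]
\caption{Reconstruction (details in Section~\ref{sec:mainproof})}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Input:} the graph
\STATE {\bf 1:} use degrees and hop counts to estimate distances to the boundary
\STATE {\bf 2:} for $\ell=1,8,8^2,\dots$, build charts of radius $\ell$ at roots far enough from the boundary
\STATE {\bf 3:} stitch these charts to a central one, in order of decreasing radius
\STATE {\bf 4:} position the remaining vertices from their adjacencies to those already placed
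\STATE {\bf Return:} the positions, multiplied by $r$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $d\ge2$. There are constants $K,r_0>0$, depending on $d$ and $\Omega$, such that if $r\le r_0$ and $\log N\ge K(\log\log n)^2$, then w.o.p.\ Algorithm~\ref{alg:main} achieves
\[
\err\le\frac{(\log n)^{K\log(2\log n/\log N)}}{nr^{d-1}}.
\]
The algorithm is randomized and uses $n^{O(1)}$ operations on real numbers.
\end{thm}

The numerator is always $n^{o(1)}$, and it is a fixed power of $\log n$ when $N$ is at least a fixed positive power of $n$. The results in \cite{DMM,DDHM} allow only the symmetries of the square in the definition of the error. This makes no difference.

\begin{cor}\label{cor:cube}
If $\Omega$ is a cube, the output can be repositioned in polynomial time so that the bound holds, up to a constant factor, with $T$ a symmetry of $\Omega$. In particular, in a square of area $n$ with radius $n^\alpha$, $0<\alpha<1/2$, every vertex is located to within $n^{-\alpha}(\log n)^{O(1)}$.
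\end{cor}

\section{Discussion}\label{sec:disc}

\subsection{Optimality of the rate}
The following bound shows that the denominator in Theorem~\ref{thm:main} cannot be improved.

\begin{prp}\label{prp:lower}
Suppose that $r\le1$ and $N\ge1$. There is $C$ depending on $d$ and $\Omega$ such that every estimator based on the graph satisfies $\mathbb{P}\big(\err<t/(nr^{d-1})\big)\le Ct^{1/4}$ for all $t>0$.
\end{prp}

\subsection{Limitations}
We do not determine the exact logarithmic factor, and we do not cover average degrees between $\log n$ and $\exp(K(\log\log n)^2)$. Uniformity of the sample is used in an essential way, since it makes the bias of a short measurement the same everywhere. One constant in the algorithm comes from a compactness argument, and we make no claim of practicality.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Constants depend on $d$, and from Section~\ref{sec:mainproof} on also on $\Omega$. Each construction takes a union bound over $n^{O(1)}$ events, and constructions are nested to depth $O(\log L)$. The resulting factor $e^{O(L\log L)}$ does not affect statements that hold w.o.p.

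When analyzing a chart, we move the true configuration so that the rigid motion is the identity. This leaves the law of unused batches unchanged. W.o.p., each rule of radius $\ell$ that we construct involves only vertices within distance $C_*\ell/4$ of the root, and these are within $C_*\ell$ hops. Deleting all vertices beyond $C_*\ell$ hops beforehand thus enforces locality, and w.o.p.\ does not change the output.

Fix $c>0$ and a batch of intensity $m\in[L^3,n]$, and set $\delta=L^2/m$. By Poisson tail bounds and a union bound over a fine grid, the following hold w.o.p.\ throughout any fixed region of polynomial size.
\begin{itemize}
\item[(P1)] Every cube of side $c$ contains between half and twice its expected number of vertices.
\item[(P2)] For every location $x$ and unit vector $u$, there are vertices $x+t_\pm u_\pm$, with $u_\pm$ unit vectors within $c$ of $u$ and $1-\delta\le t_-\le1<t_+\le1+\delta$.
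\end{itemize}

\paragraph{Stitching}
\begin{lem}\label{lem:reg}
Let $z_1,\dots,z_k$ have mean $\bar z$ and half-width $\omega$, and let $w_j,w_j'$ be within $\sigma\le\omega/2$ of $z_j$. The affine map $T$ minimizing $\sum_j\|T(w_j)-w_j'\|^2$ satisfies $\|T(x)-x\|\le4\sigma(1+\|x-\bar z\|/\omega)$.
\end{lem}
\begin{proof}
The map $T-\id$ is the least squares fit to vectors of norm at most $2\sigma$, on a design of half-width at least $\omega/2$. Its value at the mean $\bar w$ has norm at most $2\sigma$, and its linear part has norm at most $4\sigma/\omega$. Finally, $\|\bar w-\bar z\|\le\omega/2$.
\end{proof}

A \emph{chain} is a sequence of charts $F_0,\dots,F_k$ with error $\sigma$, roots $p_i$ and radii $\ell_0\ge\dots\ge\ell_k\ge1$, such that $\|F_{i-1}(p_i)-F_{i-1}(p_{i-1})\|\le\ell_i/4$. Let $T_i$ be the affine regression of $F_{i-1}(z)$ on $F_i(z)$ over the vertices $z$ of a batch with $\|F_i(z)-F_i(p_i)\|\le\ell_i/2$.

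\begin{lem}\label{lem:chain}
If $k^2\sigma=o(\ell_k)$, then $T_1\circ\dots\circ T_k\circ F_k$ is within $O(k^2\sigma)$ of the rigid motion of $F_0$.
\end{lem}
\begin{proof}
Regression is equivariant, so we may take all the rigid motions to be the identity. The vertices defining $T_i$ lie in both domains, and have half-width of order $\ell_i$ by (P1). If $x$ is in the domain of $F_k$, then $\|x-p_i\|\le(k+2)\ell_i$. By Lemma~\ref{lem:reg}, each $T_i$ moves the points of $B(x,\ell_k)$ by $O(k\sigma)$. By induction, the successive images of $F_k(x)$ stay in that ball and the displacements add up to $O(k^2\sigma)$.
\end{proof}

To \emph{stitch} a family of charts to $F_0$ at depth $k$, we apply this formula, for each $x$, to a shortest chain from $F_0$ to a chart defined at $x$. We abstain if there is none with at most $k$ links. The result is a chart with error $O(k^2\sigma)$.

\paragraph{Trilateration from adjacencies}
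\begin{lem}\label{lem:ext}
Fix $\rho\in(0,1)$. Using a batch satisfying {\rm(P2)}, a chart $F$ on $U$ with error $\eta\in[\delta,1/10]$ can be extended to a chart with error $O_\rho(\eta)$. The new chart is defined at every $x$ such that $B(x+u_*,\rho)\subset U$ for some unit vector $u_*$.
\end{lem}
\begin{proof}
Let $x\notin U$ have a neighbor in $U$; otherwise abstain. Call $y\in(\eta/\sqrt d)\mathbb{Z}^d$ a candidate if, for every vertex $z\in U$, we have $\|y-F(z)\|\le1+2\eta$ when $z$ is adjacent to $x$, and $\|y-F(z)\|\ge1-2\eta$ otherwise. The grid point nearest to $x$ is a candidate. We return a candidate if the set of candidates has diameter at most $C\eta$, and abstain otherwise. The output is therefore accurate whenever it exists.

Suppose that $B(x+u_*,\rho)\subset U$, and let $x+v$ be a candidate, so that $\|v\|\le3$. For $z=x+tu$ with $u$ a unit vector,
\[
\|z-x-v\|^2-\|z-x\|^2=\|v\|^2-2t\langle u,v\rangle.
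\]
Applying this to the two vertices given by (P2), we get
\[
\big|\|v\|^2-2\langle u,v\rangle\big|\le O(\eta)+2c\|v\|
\]
for all unit $u$ with $\|u-u_*\|\le\rho/4$. This spherical cap has width at least a constant times $\rho^2$ in every direction. For $c$ small compared to $\rho^2$, it follows that $\|v\|=O_\rho(\eta)$. So we do not abstain if $C$ is large.
\end{proof}

\paragraph{Fields preserving unit distances}
The next lemma is an infinitesimal, local analogue of the Beckman--Quarles theorem \cite{BQ}.

\begin{lem}\label{lem:BQ}
Let $w$ be a continuous vector field on $B(0,9)$ such that $\langle w(y)-w(x),y-x\rangle=0$ whenever $\|y-x\|=1$. Then $w(x)=Sx+b$ on $B(0,5)$, with $S$ antisymmetric.
\end{lem}
\begin{proof}
By mollification we may assume that $w$ is smooth, on a slightly smaller ball. Let $\|x\|<7$ and $y=x+u$ with $\|u\|=1$. Differentiating the hypothesis in $x$ gives $Dw(y)^\top u=Dw(x)^\top u$. Differentiating it in $u$, in a direction $a\perp u$, gives $\langle w(y)-w(x),a\rangle=-\langle Dw(y)^\top u,a\rangle$. Write $Dw(x)=S+P$, with $S$ antisymmetric and $P$ symmetric, and put $q(u)=u^\top Pu$. Then
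\[
w(x+u)=w(x)+Su-Pu+q(u)u.
\]
Apply the hypothesis to $x+u$ and $x+u'$, where $u$, $u'$ and $a=u-u'$ are unit vectors. This gives $q(a)=\frac12(q(u)+q(u'))$. If $a$ maximizes $q$ on the sphere, then so does every unit $u$ with $\langle u,a\rangle=1/2$. These vectors span $\R^d$, so $P=\lambda(x)I$.

The first identity now gives $\lambda(x)=\lambda(y)$ for points of $B(0,7)$ at unit distance. Nearby points have a common point at unit distance, so $\lambda$ is constant on $B(0,5)$. There $\langle w(y)-w(x),y-x\rangle=\lambda\|y-x\|^2$, which forces $\lambda=0$. A smooth field with antisymmetric derivative has the stated form.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scaling}}

Let $A=W^\ddag Z$. Since $W^\ddag W=I$, we have $\|A-I\|\le\|W^\ddag\|\,\|Z-W\|\le1/4$. The columns of $(W^\ddag)^\top$ are centered, and double centering the true squared distances gives $-2ZZ^\top$. Hence
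\[
Y=ZA^\top+R,\qquad R=-\tfrac12HE(W^\ddag)^\top,
\]
where $E$ has rows $E_i$. Every row of $R$ has norm at most $\eps$, so $\|\Gamma-AA^\top\|\le\|W^\ddag R\|\le\eps/\omega$. In particular, the eigenvalues of both $\Gamma$ and $AA^\top$ are at least $1/4$. The formula $\Gamma^{-1/2}=\pi^{-1}\int_0^\infty(\Gamma+tI)^{-1}t^{-1/2}\,dt$ and the resolvent identity give
\[
\|\Gamma^{-1/2}-(AA^\top)^{-1/2}\|\le4\eps/\omega.
\]
With $Q=(AA^\top)^{-1/2}A$, the polar factor of $A$,
\[
Y\Gamma^{-1/2}-ZQ^\top=ZA^\top\big(\Gamma^{-1/2}-(AA^\top)^{-1/2}\big)+R\,\Gamma^{-1/2}.
\]
The rows of the two terms have norms at most $5\rho\eps/\omega$ and $2\eps$. \qed

\subsection{Proof of Proposition~\ref{prp:local}}

Let $g=2d+4$ and $R=3g+12$. Split the process into $\lceil 2gL\rceil+1$ batches of intensity $m\asymp M/L$, and set $\delta=L^2/m$. The first batch is used everywhere except in the smoothing steps, each of which uses a fresh one. When a new estimate is accurate on $B(p,t+1)$, we use the previous chart to restrict it to a set between $B(p,t)$ and $B(p,t+1)$.

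\paragraph{A first chart}
W.o.p., uniformly over $x,y\in B(p,3)$, the number of common neighbors of $x$ and $y$ is $m\,\mathrm{vol}(B(x,1)\cap B(y,1))+O(L\sqrt m)$. This volume is a nonincreasing function of $\|x-y\|$, with derivative bounded away from zero on $[0,3/2]$. Inverting it gives an estimate $\hat d(x,y)$ of $\min(\|x-y\|,3/2)$ with error $o(1/L)$.

Choose vertices $z_0,\dots,z_d$ with $\hat d(p,z_j)\le1/2$ and mutual estimated distances within $1/L$ of $1/4$. These exist w.o.p. Let $W$ be a centered regular simplex of side $1/4$. By \eqref{AJP}, after a rigid motion, $z_j=w_j+O(1/L)$. Therefore
\[
F(x)=-\tfrac12W^\ddag\big(\hat d(x,z_j)^2\big)_j
\]
is a chart with error $O(1/L)$ on $\{x:\hat d(p,x)\le0.6\}$. Two applications of Lemma~\ref{lem:ext} with $\rho=1/8$ extend it to $B(p,2)$, and a bounded number extend it to $B(p,R)$.

Let $\theta$ be a small constant, chosen below. The implicit constants in the following estimates do not depend on $\theta$. We show how to halve the error $\eta$ of a chart $F$ defined on $B(p,R)$, as long as
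\begin{equation}\label{range}
\theta^{-3}\delta\le\eta\le\theta^2.
\end{equation}
After at most $2L$ rounds the error is $O_\theta(\delta)\le L^4/M$, and restricting the domain proves the proposition. At the start of each round we translate the chart so that $F(p)=0$.

\paragraph{Smoothing the error}
Write $F=\id+e$ and $h=\eta/\theta$. Fix a smooth, odd, nondecreasing function $\psi$ equal to $1$ on $[1,\infty)$. For locations $x,z$, let
\[
t=\|x-z\|-1,\qquad u=\frac{x-z}{\|x-z\|},
\]
and define $\hat t,\hat u$ in the same way from $F(x),F(z)$. Let $s=-1$ if $t\le0$ and $s=1$ otherwise. This sign is observed when $z$ is a vertex. Summing over the vertices of a fresh batch in the domain of $F$, set
\[
V(x)=\sum_z\big(s-\psi(\hat t/h)\big)\,\hat u.
\]
Only vertices with $|t|\le2h$ contribute. For these, $\hat u=u+O(\eta)$ and
\[
\psi(\hat t/h)=\psi(t/h)+h^{-1}\psi'(t/h)\langle u,e(x)-e(z)\rangle+O(\eta^2/h^2).
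\]
By symmetry, $\int(s-\psi(t/h))u\,dz=0$ and $\int h^{-1}\psi'(t/h)uu^\top dz=c_hI$, where $c_h\asymp1$. Define the matrix-valued kernel $k_h(x-z)=(c_hh)^{-1}\psi'(t/h)uu^\top$. If $B(x,2)$ lies in the domain of $F$, then, given the earlier batches,
\[
\E V(x)/(c_hm)=-e(x)+(k_h*e)(x)+O(\eta^2/h+\eta h).
\]
By Bernstein's inequality, w.o.p.\ $V(x)/m$ is within $O(\sqrt{\delta h}+\delta)$ of its mean. By \eqref{range}, all these error terms are $O(\theta\eta)$.

This holds uniformly in $x$. Indeed, $F$ takes $n^{O(1)}$ values, since unit balls cut out only polynomially many subsets of the earlier vertices. Group the locations by the value of $F$ and by their cell in a grid of mesh $n^{-2}$, and take a union bound over one representative per group. Within a group, $V$ changes only through the vertices in a shell of width $O(n^{-2})$, of which there are at most $L^2$ w.o.p., and $\E V$ changes by $O(1)$.

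Thus $F+V/(c_hm)$ has error field $k_h*e+O(\theta\eta)$. We perform this step $g$ times with the same $h$, losing $3$ in radius each time. As $k_h$ has bounded $L^1$ norm, the errors remain $O(\eta)$. We obtain a chart $F'$, with domain between $B(p,12)$ and $B(p,13)$, and with error field $k_h^{*g}*e+O(\theta\eta)$. Here $e$ is extended by zero.

The Fourier transform of a fixed smooth density on the unit sphere is $O((1+\|\xi\|)^{-(d-1)/2})$ \cite[Ch VIII]{Stein}. Each entry of $k_h$ is an average of dilates of such a density, by factors in $[1/2,3/2]$, so it obeys the same bound uniformly in $h$. Since $g(d-1)/2\ge d+2$, the compactly supported kernel $k_h^{*g}$ and its gradient are bounded uniformly in $h$. Consequently,
\[
F'=\id+\eta v_0+O(\theta\eta),\qquad v_0\in\mathcal K,
\]
where $\mathcal K$ is the set of fields bounded by $C_1$ and $C_1$-Lipschitz, and $C_1$ depends only on $d$.

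\paragraph{Removing the smooth part}
Let $\mathcal V\subset\mathcal K$ be a finite $\theta$-net for the uniform norm on $B(0,15)$. For $v\in\mathcal V$, put
\[
F_v=F'-\eta\,v\circ F'=\id+\eta w+O(\theta\eta),\qquad w=v_0-v.
\]
Accept $v$ if $F_v$ places adjacent vertices at distance at most $1+C_2\theta\eta$, and nonadjacent vertices at distance at least $1-C_2\theta\eta$. For $C_2$ large, the element nearest to $v_0$ is accepted.

Let $v$ be any accepted element, and let $x,y\in B(0,9)$ be at unit distance. By (P1) and (P2), there are a vertex $x'$ within $\theta$ of $x$ and vertices $y_\pm$ within $O(\theta)$ of $y$, at distance $1+O(\delta)$ from $x'$, with $y_-$ adjacent to $x'$ and $y_+$ not. Since $w$ is Lipschitz,
\[
\|F_v(y_\pm)-F_v(x')\|=1+\eta\langle w(y)-w(x),y-x\rangle+O(\theta\eta).
\]
Acceptance therefore forces $|\langle w(y)-w(x),y-x\rangle|=O(\theta)$.

By the Arzel\`a--Ascoli theorem and Lemma~\ref{lem:BQ}, on $B(0,5)$ the field $w$ is within $\tau(\theta)$ of a field $Sx+b$ with $S$ antisymmetric and bounded, where $\tau(\theta)\to0$ as $\theta\to0$. As $I+\eta S$ is within $O(\eta^2)$ of a rotation, $F_v$ is a chart with error $O((\tau(\theta)+\theta)\eta)$ on that ball. We restrict it to a set between $B(p,2)$ and $B(p,3)$, and extend it to $B(p,R)$ by Lemma~\ref{lem:ext}. This multiplies the error by a constant independent of $\theta$. For $\theta$ small enough, the new error is at most $\eta/2$. \qed

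\subsection{Proof of Proposition~\ref{prp:grow}}

Take $\ell$ as the unit of length. The given rule then has radius $1$ and error $\eps=\sigma/\ell\le L^{-10}$. Split the process into four batches $\mathcal P_0,\dots,\mathcal P_3$, each of intensity $M\ell^d\ge1/\eps$ in the new unit.

\paragraph{The pilot}
Run the rule on $\mathcal P_1$ with roots in $\mathcal P_0\cup\{p\}$, and stitch these charts to the one at $p$, at depth $\lceil30\kappa\rceil$. By (P1), we can follow any segment with roots about $1/8$ apart. So Lemma~\ref{lem:chain} gives a chart $G=\id+e$, defined on $B(p,3\kappa)$, with error $\eta=O(\kappa^2\eps)$. Translate it so that $G(p)=0$. Let $\varphi=\eps^{1/(4d)}$. Since $\kappa\le\eps^{-1/(20d)}$,
\begin{equation}\label{small}
\eta=o(\varphi),\qquad \kappa\varphi\eta=O(\eps),\qquad \kappa\eta/\varphi=O(1).
\end{equation}
For each point of the lattice $(100\sqrt d)^{-1}\mathbb{Z}^d$ in $B(0,2\kappa)$, select a vertex of $\mathcal P_0$ that $G$ maps to within $\varphi$ of it. These exist w.o.p. Call them $z_1,\dots,z_m$, and put $w_j=G(z_j)$. Then $m\asymp\kappa^d$, and the $w_j$ have half-width of order $\kappa$. From now on we condition on $\mathcal P_0$ and $\mathcal P_1$.

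\paragraph{Short distances}
Let $F_y$ be the chart that the rule computes from $\mathcal P_3$ at root $y$. For $\|y-y'\|\le1$, set $D(y,y')=\|F_y(y')-F_y(y)\|$. Let $\xi(y,y')$ equal $D(y,y')-\|y-y'\|$ when this is defined and at most $2\eps$ in absolute value, and $0$ otherwise. All roots used below are independent of $\mathcal P_3$, so w.o.p.\ the second case never occurs.

The variable $\xi(y,y')$ depends only on $\mathcal P_3\cap B(y,C_*)$. The rule sees only the graph, and the process is invariant under rigid motions, so $\E\xi(y,y')=\mu(\|y-y'\|)$ for some function $\mu$. Let
\[
\beta=\E\mu(\|Y-Y'\|),
\]
where $Y,Y'$ are independent and uniform in two balls of radius $\varphi$ whose centers are $1/4$ apart.

The number $\beta$ is the mean of a variable bounded by $2\eps$ that we can simulate. Averaging $\lceil\kappa^2L^2\rceil$ simulated copies gives $\beta$ to within $\eps/\kappa$ w.o.p. We do this once and make the result part of the new rule. Using it in place of $\beta$ changes \eqref{route} by $O(\eps)$, which is absorbed in \eqref{routeerr}.

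\paragraph{Long distances}
For $i\ne j$, let $u$ be the direction of $w_j-w_i$, and let $J=\max(1,\lfloor4\|w_j-w_i\|\rfloor)$. Define a route $z_i=y_0,y_1,\dots,y_J=z_j$ as follows. For $0<k<J$, choose $y_k$ at random among the vertices that $G$ maps into $B(w_i+ku/4,\varphi)$, using a separate sub-batch of $\mathcal P_2$ for each triple $(i,j,k)$. There are $O(\kappa^{2d+1})=O(\eps^{-1/8})$ triples. The expected number of choices is thus at least of order $\eps^{-5/8}$, and all the $y_k$ exist w.o.p. Given that they exist, they are independent and uniform on the preimages of these balls. Set $\hat d_{ii}=0$ and
\begin{equation}\label{route}
\hat d_{ij}=\|w_j-w_i\|+\sum_{k=1}^J\Big(D(y_{k-1},y_k)-\|G(y_k)-G(y_{k-1})\|-\beta\Big).
\end{equation}
Each step has length of order $1$ and direction within $O(\varphi)$ of $u$. Hence
\[
\|y_k-y_{k-1}\|-\|G(y_k)-G(y_{k-1})\|=-\langle u,e(y_k)-e(y_{k-1})\rangle+O(\varphi\eta).
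\]
The main terms telescope to $-\langle u,e(z_j)-e(z_i)\rangle$, which is $\|z_j-z_i\|-\|w_j-w_i\|+O(\eta^2)$. By \eqref{small},
\begin{equation}\label{routeerr}
\hat d_{ij}=\|z_j-z_i\|+\zeta_{ij}+O(\eps),\qquad \zeta_{ij}=\sum_{k=1}^J\big(\xi(y_{k-1},y_k)-\beta\big)=O(\kappa\eps).
\end{equation}

\paragraph{Averaging over routes}
Apply Algorithm~\ref{alg:scaling} to $\Lambda_{ij}=\hat d_{ij}^{\,2}$, with the centered $w_j$ as pilot. By \eqref{routeerr}, $E_{ij}=2\|z_j-z_i\|\zeta_{ij}+O(\kappa\eps)$. The columns of $W^\ddag$ have norm $O(1/(m\kappa))$. Therefore
\[
W^\ddag E_i=\frac1m\sum_{j\ne i}a_{ij}\zeta_{ij}+O(\eps),
\]
where the $a_{ij}$ are bounded vectors determined by $\mathcal P_0$ and $\mathcal P_1$. Fix $i$, and split each summand of $\zeta_{ij}$ as $(\xi-\mu)+(\mu-\beta)$, with $\mu$ evaluated at the length of the step.

For the first part, condition also on $\mathcal P_2$. Tile space with unit cubes, and let $X_q$ be the total contribution of the steps that start in the cube $q$. Each route has $O(1)$ such steps. Suppose $q$ is at distance $t=O(\kappa)$ from $w_i$. The route to $z_j$ can visit $q$ only if $w_j$ lies in a cone with apex $w_i$, height $O(\kappa)$ and aperture $O(1/(1+t))$. The unit neighborhood of this cone has volume $O(\kappa^d(1+t)^{1-d})$, and the $w_j$ are uniformly separated. Hence
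\[
\|X_q\|=O\big(\eps(1+t)^{1-d}\big).
\]
Because $d\ge2$, the squares of these bounds sum to $O(\eps^2\log\kappa)$. The $X_q$ are centered, and by locality they fall into $O(1)$ classes of independent variables. Hoeffding's inequality gives $\sum_qX_q=O(\eps L^{3/2})$ w.o.p.

For the second part, note that the preimage under $G$ of a ball of radius $\varphi$ lies between the concentric balls of radii $\varphi\pm\eta$. So each intermediate $y_k$ is within $O(\eta/\varphi)$, in total variation, of being uniform in its ball. All steps but the first and last thus have $\E(\mu-\beta)=O(\eps\eta/\varphi)$. By \eqref{small}, the sum over one route has mean $O(\eps)$. These sums are bounded by $O(\kappa\eps)$ and are independent over $j$. By Hoeffding's inequality, their weighted average is w.o.p.\ $O(\eps+L\kappa\eps/\sqrt m)=O(L\eps)$.

Theorem~\ref{thm:scaling} now shows that, up to one rigid motion, $\hat z_j=z_j+O(\eps L^{3/2})$ for all $j$.

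\paragraph{The remaining locations}
Abstain at $x$ unless $G(x)$ is defined and $\|G(x)\|\le3\kappa/2$. In that case, let $w_j$ be nearest to $G(x)$. Regress $\hat z_l$ on $F_{z_j}(z_l)$ over those $l$ with $\|w_l-w_j\|\le1/2$, and apply the fitted map to $F_{z_j}(x)$. These landmarks have half-width of order $1$. By Lemma~\ref{lem:reg}, the result is a chart of radius $\kappa$ with error $O(\eps L^{3/2})\le\eps L^2$.

The construction involves vertices within distance $O(\kappa)+C_*$ of $p$. Since $\kappa\ge8$, this is at most $C_*\kappa/4$ when $C_*$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Dilate by $1/r$, so that the connection radius is $1$. Draw a Poisson variable with mean $n/2$, which w.o.p.\ is at most $n$, and take that many vertices. Split them into two batches of intensity $N/4$, one to run the rules and one to supply roots. For the analysis, complete both by independent Poisson points outside $\Omega$.

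\paragraph{Charts at all scales}
Let $k=\lceil C\log(2\log n/\log N)\rceil$ with $C$ large. Start from Proposition~\ref{prp:local} with $M=4^{-k-1}N$, and apply Proposition~\ref{prp:grow} at most $k$ times. All the resulting rules need intensity at most $N/4$ and have error at most
\[
\sigma=L^{3k+5}/N.
\]
For $K$ large, the assumption on $N$ gives $\sigma\le N^{-1/2}$, and the hypotheses of both propositions hold. With $\gamma=1/(40d)$, we may take for $\kappa$ any power of $8$ between $8$ and $(\ell\sqrt N)^{2\gamma}$. Each application can therefore raise $\ell\sqrt N$ at least to the power $1+\gamma$. So $k$ applications reach every radius $\ell=1,8,8^2,\dots$ up to the diameter of $\Omega$.

\paragraph{Avoiding the boundary}
The \emph{depth} of a point is its distance to the complement of $\Omega$. It is a concave function on $\Omega$. By convexity, w.o.p.\ every point of $\Omega$ is within any fixed distance $c>0$ of a root. It follows that vertices $x,y$ are at most $\lceil2\|x-y\|\rceil$ hops apart.

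Call a vertex \emph{exposed} if its degree is below $\frac34N\,\mathrm{vol}(B(0,1))$. W.o.p.\ no vertex of depth at least $1$ is exposed. By convexity, every vertex of depth below a small constant is exposed. The hop distance $\pi(p)$ from $p$ to the exposed vertices thus satisfies
\[
\mathrm{depth}(p)-1\le\pi(p)\le2\,\mathrm{depth}(p)+2.
\]
Keep the chart with root $p$ and radius $\ell$ if $\pi(p)\ge2C_*\ell+2$. Then $B(p,C_*\ell)\subset\Omega$, so the rule sees none of the added points. Hence w.o.p.\ all the charts kept have error $\sigma$. A chart is kept whenever its root has depth at least $5C_*\ell$.

\paragraph{Stitching}
Let $p_0$ be a root maximizing $\pi$. Its depth is of order $1/r$, and exceeds $12C_*$ if $r_0$ is small. Let $F_0$ be the largest chart kept at $p_0$.

Consider $x$ of depth at least $6C_*$. By concavity, the point of the segment $[x,p_0]$ at distance $t$ from $x$ has depth at least $\max(6C_*,c_1t)$, for a constant $c_1\in(0,1)$. Let $\ell(t)$ be the largest power of $8$ with $6C_*\ell(t)\le\max(6C_*,c_1t)$. Walk from $p_0$ to $x$ in steps of length $\ell(t)/64$. At each stop, take the chart of radius $\ell(t)$ at a root within $1/100$. These charts are all kept, and their radii decrease by a factor of at most $8$ per step. Preceded by $F_0$, they form a chain with $O(L)$ links whose last chart is defined at $x$. By Lemma~\ref{lem:chain}, stitching at depth $O(L)$ gives one chart with error $O(L^2\sigma)$, defined at all points of depth at least $6C_*$.

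If $x\in\Omega$ has depth at most $6C_*$, a unit step toward $p_0$ increases its depth by at least a constant $c_2\in(0,1)$, again by concavity. Each application of Lemma~\ref{lem:ext} with $\rho=c_2/2$ therefore lowers the depth covered by $c_2/2$, using only vertices inside $\Omega$. After $O(1)$ applications all of $\Omega$ is covered, with error $O(L^2\sigma)$. In the original units this is $O(L^{3k+7}/(nr^{d-1}))$, as claimed.

\paragraph{Running time}
Each enlargement uses two copies of the previous rule, so there are $L^{O(1)}$ copies in all. We tabulate each copy on all pairs of vertices, from the smallest radius upward. Each table takes polynomial time given the earlier ones. The same applies to the simulations for $\beta$, which are done in the same order on samples of size $O(n)$. \qed

\subsection{Proof of Corollary~\ref{cor:cube}}

Let $\Omega=[-\frac12,\frac12]^d$ and let $\tau=o(1)$ be the bound in Theorem~\ref{thm:main}. By a grid search, find a rigid motion that brings all the estimates within $2\tau$ of $\Omega$. The repositioned estimates are within $\tau$ of $T(x_i)$, for a rigid motion $T(x)=Qx+b$ that maps the sample to within $3\tau$ of $\Omega$.

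The sample is $o(1)$-dense, so $T$ is within $o(1)$ of a symmetry, which we may take to be the identity. Put $\nu=\|Q-I\|+\|b\|$. Orthogonality gives $Q_{ii}=1+O(\nu^2)$. For any fixed $c>0$, w.o.p.\ the sample points within $\tau$ of a face are $c$-dense in it. Using the two faces orthogonal to the $i$th axis, we get
\[
\Big|b_i+\sum_{j\ne i}Q_{ij}y_j\Big|=O(\tau+\nu^2+c\nu)\qquad\text{for all }y\in\Omega.
\]
Hence $\nu=O(\tau+\nu^2+c\nu)$, and so $\nu=O(\tau)$ for $c$ small. The last assertion follows by taking $r=n^{\alpha-1/2}$ and dilating by $\sqrt n$. \qed

\subsection{Proof of Proposition~\ref{prp:lower}}

Let $a\in(0,1)$, $h=a/(nr^{d-1})\le a$, and $J=\lceil a^{-1/2}\rceil$. For $0\le k<J$, let $X^k$ be the sample with $x_1$ translated by $kh$ along the first axis. The law of $X^k$ is within $O(Ja)$ of that of $X^0$ in total variation. Except with probability $O(nr^{d-1}Jh)=O(Ja)$, the $J$ configurations have the same graph.

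Except with probability $O(Ja)$, the first coordinate of $x_1-x_2$ exceeds both $a\|x_1-x_2\|$ and $4Jh$ in absolute value. In that case, the distance between the first two points differs by at least $ah/2$ between any two of the configurations. A single estimate can then have error below $ah/8$ for at most one of them. Averaging over $k$, with the estimator's own randomness held fixed, gives
\[
\mathbb{P}(\err<ah/8)\le1/J+O(Ja)=O(\sqrt a).
\]
Take $a=\sqrt{8t}$ when $t<1/8$. For larger $t$ the claim is trivial. \qed

\begin{thebibliography}{99}\small
\bibitem{ACPV} E.~Arias-Castro, A.~Channarond, B.~Pelletier and N.~Verzelen. On the estimation of latent distances using graph distances. \emph{Electron. J. Stat.} 15, 2021.
\bibitem{AJP} E.~Arias-Castro, A.~Javanmard and B.~Pelletier. Perturbation bounds for procrustes, classical scaling, and trilateration, with applications to manifold learning. \emph{J. Mach. Learn. Res.} 21, 2020. arXiv:1810.09569.
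\bibitem{BQ} F.~S.~Beckman and D.~A.~Quarles. On isometries of Euclidean spaces. \emph{Proc. Amer. Math. Soc.} 4, 1953.
\bibitem{DDHM} V.~Dani, J.~D\'iaz, T.~P.~Hayes and C.~Moore. Reconstruction of random geometric graphs: breaking the $\Omega(r)$ distortion barrier. \emph{European J. Combin.} 121, 2024.
\bibitem{dST} V.~de~Silva and J.~B.~Tenenbaum. Sparse multidimensional scaling using landmark points. Technical report, Stanford University, 2004.
\bibitem{DMM} J.~D\'iaz, C.~McDiarmid and D.~Mitsche. Learning random points from geometric graphs or orderings. \emph{Random Structures Algorithms} 57, 2020.
\bibitem{GM} \emph{Graph matching in random geometric graphs II: information-theoretic limits.} arXiv:2612.38487, 2026.
\bibitem{HMT} N.~Halko, P.-G.~Martinsson and J.~A.~Tropp. Finding structure with randomness. \emph{SIAM Rev.} 53, 2011.
\bibitem{HJM} H.~Huang, P.~Jiradilok and E.~Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432, 2026.
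\bibitem{OMK} S.~Oh, A.~Montanari and A.~Karbasi. Sensor network localization from local connectivity: performance analysis for the MDS-MAP algorithm. \emph{IEEE Information Theory Workshop}, 2010.
\bibitem{Platt} J.~Platt. FastMap, MetricMap, and Landmark MDS are all Nystr\"om algorithms. \emph{AISTATS}, 2005.
\bibitem{SR} Y.~Shang and W.~Ruml. Improved MDS-based localization. \emph{IEEE INFOCOM}, 2004.
\bibitem{SRZF} Y.~Shang, W.~Ruml, Y.~Zhang and M.~Fromherz. Localization from mere connectivity. \emph{ACM MobiHoc}, 2003.
\bibitem{Stein} E.~M.~Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\end{thebibliography}
\end{document}
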